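# Comparison of Monotone Inclusion and Convex Minimization for Signal Processing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tseng's type methods accept any maximal monotone regularizer, whether or not it is a subdifferential. We bound the gain from this freedom in two Gaussian models, with constants independent of the dimension and of the structure of the signals. In denoising at a fixed noise level, every resolvent is matched by a single proximal mapping, at all signals simultaneously, up to a factor of 9 in mean squared error. The factor is 18 for nonexpansive denoisers and 70 for pseudocontractive ones. In compressed sensing, suppose that a monotone inclusion recovers each signal of a finite set from $M$ noiseless Gaussian measurements with probability at least $1/2$. Then one convex penalty recovers each of them with high probability from $\frac83M+O(\sqrt M)$ measurements, whatever the size of the set. Infinite sets are covered by a one-parameter family of penalties. An example shows that $8/3$ cannot be replaced by any number below $25/22$, so inclusions can outperform every convex penalty.

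**Keywords:** Convex minimization; Inclusion problem; Optimal transport; Signal processing

## 1. Introduction

Monotone inclusions give a common form to convex programs, variational inequalities and feasibility problems, and signal recovery is one of the main reasons for studying them. Let $\mathcal K$ be a monotone Lipschitz mapping on a real Hilbert space, and let $\mathcal B$ be maximal monotone. The problem is to

$$\text{find } z \text{ such that } 0\in(\mathcal K+\mathcal B)z. \tag{1.1}$$

Tseng [2] solved it with the resolvent $J^{\mathcal B}_\eta=(\mathcal I+\eta\mathcal B)^{-1}$ and the iteration

$$s_n=J^{\mathcal B}_{\eta_n}(\mathcal I-\eta_n\mathcal K)x_n,\qquad x_{n+1}=s_n-\eta_n(\mathcal Ks_n-\mathcal Kx_n). \tag{1.2}$$

Kitkuan, Padcharoen and Akkasriworn [1] combined (1.2) with inertia, viscosity and an adaptive step size; see [3, 4] for recent adaptive rules. They applied their methods to recover $x\in\mathbb R^N$ from $b=\mathcal Fx+c$, where $\mathcal F$ is an $M\times N$ Gaussian matrix and $c$ is noise. Their model was the $\ell_1$ case of

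$$\min_z\ \tfrac12\|\mathcal Fz-b\|^2+\mathcal T(z),\qquad \mathcal T\text{ convex}. \tag{1.3}$$

Thus the algorithms of [1] allow every maximal monotone operator, while the application uses a subdifferential. The wider class is also used in practice. Pesquet et al. [5] learn $\mathcal B$ by training its resolvent as a denoiser, and learned monotone and pseudocontractive mappings appear in [6, 7]. This raises a question: *how much better can signals be recovered with a monotone operator than with a convex penalty?*

For a given penalty, the required number of measurements is described in [8, 9] and related to denoising in [10]. Limits common to convex penalties are known for signals described by a scalar prior [11, 12], and optimal penalties for particular models are studied in [13]. Admissible Gaussian denoisers are gradients of convex functions by Brown's theorem [14], but they need not be nonexpansive, so they need not be proximal mappings. To our knowledge, no dimension-free comparison of the two classes was known for general signals.

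We study denoising and noiseless compressed sensing. For the latter, the inclusion is

$$\text{find } z\text{ such that } \mathcal Fz=b\ \text{ and }\ \mathcal F^Ty\in\mathcal Bz\text{ for some }y\in\mathbb R^M. \tag{1.4}$$

This is an instance of (1.1) in the variables $(z,y)$, with $\mathcal K(z,y)=(-\mathcal F^Ty,\mathcal Fz-b)$. For $\mathcal B=\partial\|\cdot\|_1$ it is basis pursuit. Operators and penalties are always fixed before $\mathcal F$ is drawn.

We prove three main results.

- At a fixed level of Gaussian noise, every pseudocontractive denoiser is matched at every signal, up to an absolute constant, by one proximal mapping (Theorem 3.4).
- On any finite signal set, (1.4) saves asymptotically at most a factor of $8/3$ in Gaussian measurements over a single convex penalty. The same holds on arbitrary sets if the penalty has one parameter that may depend on the signal (Theorem 4.2).
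- On some finite sets, (1.4) saves a factor arbitrarily close to $25/22$ over every convex penalty (Theorem 5.1).

The penalties come from transporting the Gaussian measure to a distribution on the signals. We use the semi-discrete construction of [15] and its entropic version [16]. We also integrate by parts along the Brenier map, as in Cordero-Erausquin [17]. The key observation is that the transport cells interact through symmetric weights. Monotonicity for pairs of points therefore suffices where cyclic monotonicity might be expected.

## 2. Preliminaries

Throughout, $g$ and $g'$ are independent standard Gaussian vectors in $\mathbb R^N$, with law $\gamma$. A Gaussian matrix has independent $N(0,1)$ entries. Matrices carry the Frobenius norm.

A *penalty* is a proper lower semicontinuous convex function $\mathcal T:\mathbb R^N\to(-\infty,\infty]$. Its proximal mapping is $J^{\partial\mathcal T}=(\mathcal I+\partial\mathcal T)^{-1}$. For $x\in Y\subset\mathbb R^N$, put

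$$\mathcal N_Y(x)=\{u:\langle u,y-x\rangle\le0\ \text{ for all }y\in Y\}.$$

We use standard facts on monotone operators from [18]. In particular, the values and the zero set of a maximal monotone operator are closed and convex.

**Definition 2.1.** Let $\mathcal D:\mathbb R^N\to\mathbb R^N$ and $\mathcal A=\mathcal I-\mathcal D$. Consider the condition

$$\langle\mathcal Az-\mathcal Az',z-z'\rangle\ge\kappa\|\mathcal Az-\mathcal Az'\|^2\quad\text{for all }z,z'. \tag{2.1}$$

The mapping $\mathcal D$ is *firmly nonexpansive*, *nonexpansive* or *pseudocontractive* if (2.1) holds with $\kappa=1$, $\frac12$ or $0$, respectively. The first class consists exactly of the resolvents of maximal monotone operators.

**Lemma 2.2** ([19]). *The proximal mappings are exactly the nonexpansive gradients of convex functions. They form a convex set that is closed under locally uniform convergence.*

**Lemma 2.3** ([20, 21]; see also [22]). *Let $\nu=e^{-\psi}\gamma$ be a probability measure, where $\psi$ is smooth and convex with bounded Hessian. There is a bijection $G$ of $\mathbb R^N$, the gradient of a convex function, such that $G(g)$ has law $\nu$. Moreover, $G$ is nonexpansive and $G^{-1}$ is Lipschitz.*

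**Lemma 2.4** ([23, 24]).

(a) *A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. It falls below its mean by $t\ge0$ or more with probability at most $e^{-t^2/2}$.*

(b) *For $i=1,2$, let $\Sigma_i\subset\mathbb R^{n_i}$ be a nonempty compact set of unit vectors and let $g_i$ be standard Gaussian in $\mathbb R^{n_i}$. If $W$ is an $n_2\times n_1$ Gaussian matrix, then*

$$\mathbb E\min_{u\in\Sigma_1}\max_{v\in\Sigma_2}\langle Wu,v\rangle\ge\mathbb E\max_{v\in\Sigma_2}\langle g_2,v\rangle-\mathbb E\max_{u\in\Sigma_1}\langle g_1,u\rangle .$$

For a nonempty closed convex set $C\subset\mathbb R^N$, define

$$d(C)=\mathbb E\operatorname{dist}^2(g,C),\qquad \delta(C)=\inf_{\eta>0}d(\eta C),\qquad \omega(C)=\mathbb E\inf_{\eta>0}\operatorname{dist}(g,\eta C).$$

Let $C^\circ=\{w:\langle u,w\rangle\le0\text{ for all }u\in C\}$, and set $d(\emptyset)=\infty$.

Parts (b) and (c) of the next lemma are standard in the theory developed in [8, 9]. Estimates like (a) appear in [9, 25] under additional assumptions.

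**Lemma 2.5.** *Let $C$ be nonempty, closed and convex, let $\mathcal F$ be an $M\times N$ Gaussian matrix, and let $t\ge0$.*

(a) $\omega(C)\le\sqrt{\delta(C)}\le\omega(C)+17$.

(b) *With probability at least $1-e^{-t^2/2}$,*
$$\|\mathcal Fw\|\ge(\sqrt{M-1}-\omega(C)-t)\|w\|\quad\text{for all }w\in C^\circ.$$

(c) *If $\omega(C)\ge\sqrt M+1+t$, then $\mathbb P(\mathcal F^Ty\in C\text{ for some }y\ne0)\le e^{-t^2/2}$.*

*Proof.* (a) The first inequality follows from Jensen's inequality. For the second, put $\phi(\eta)=\eta\operatorname{dist}(g/\eta,C)$ and $m(\eta)=\mathbb E\phi(\eta)$. The function $\phi$ is convex in $\eta$ and $1$-Lipschitz in $g$.

Fix a compact interval $I\subset(0,\infty)$. Let $m_0=m(\eta_0)$ be the minimum of $m$ on $I$. Write $[\eta_1,\eta_2]=\{\eta\in I:m(\eta)\le m_0+6\}$, and let $\eta_3$ be its midpoint. By Chebyshev's inequality, with probability at least $5/9$ we have $|\phi(\eta_i)-m(\eta_i)|<3$ for $i=0,1,2,3$.

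On this event, every $\eta\in[\eta_1,\eta_2]$ satisfies

$$\phi(\eta)\ge2\phi(\eta_3)-\max\{\phi(\eta_1),\phi(\eta_2)\}\ge m_0-15.$$

If $\eta\in I$ and $\eta>\eta_2$, then $m(\eta_2)=m_0+6$. Hence $\phi(\eta_2)>\phi(\eta_0)$, and convexity gives $\phi(\eta)\ge\phi(\eta_2)$. The case $\eta<\eta_1$ is symmetric.

Thus $\min_I\phi\ge m_0-15$ with probability greater than $1/2$. Since $\min_I\phi$ has variance at most $1$, Cantelli's inequality gives $\mathbb E\min_I\phi\ge m_0-16$. Letting $I$ exhaust $(0,\infty)$, we obtain $\inf m\le\omega(C)+16$. Finally, $\sqrt{d(\eta C)}\le m(\eta)+1$.

(b), (c) Let $\Sigma$ be the set of unit vectors in $C^\circ$. If $\Sigma$ is empty, then $\omega(C)=0$ and there is nothing to prove. Otherwise, put $\xi=\max_{w\in\Sigma}\langle g,w\rangle$. Moreau's decomposition for cones gives $\inf_\eta\operatorname{dist}(g,\eta C)=\xi_+$. Since $\mathbb E\xi\ge0$ and $\operatorname{Var}\xi\le1$, we have $\omega(C)-1\le\mathbb E\xi\le\omega(C)$. By Lemma 2.4(b),

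$$\mathbb E\min_{w\in\Sigma}\|\mathcal Fw\|\ge\sqrt{M-1}-\omega(C),\qquad \mathbb E\min_{\|y\|=1}\max_{w\in\Sigma}\langle\mathcal F^Ty,w\rangle\ge\omega(C)-1-\sqrt M.$$

Both minima are $1$-Lipschitz in $\mathcal F$, and the second is nonpositive on the event in (c). Apply Lemma 2.4(a). □

## 3. Main Results

We begin with an inequality for a single measure. Let $\nu,\psi,G$ be as in Lemma 2.3, and put

$$w=g-G(g),\qquad \Delta=\mathbb E\|w\|^2,\qquad a=N-\int\|u\|^2\,d\nu(u).$$

For a locally Lipschitz vector field $\Phi$ with $\Phi,\nabla\Phi\in L^2(\nu)$, integration by parts gives

$$\ell(\Phi):=\int\langle\nabla\psi,\Phi\rangle\,d\nu=\int\big(\operatorname{div}\Phi(u)-\langle u,\Phi(u)\rangle\big)\,d\nu(u). \tag{3.1}$$

It follows from the definitions that

$$\ell(\mathcal I)=a,\qquad 2\mathbb E\langle w,g\rangle=\Delta+a. \tag{3.2}$$

**Lemma 3.1.** *Let $P:\mathbb R^N\to\mathbb R^N$ be monotone, with $d:=\mathbb E\|g-P(g)\|^2<\infty$. Define*

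$$\widetilde P(u)=\sqrt2\,\mathbb EP\Big(\frac{u+g'}{\sqrt2}\Big),\qquad \widetilde v=\mathcal I-\widetilde P.$$

(a) $\mathbb E\|\widetilde v(g)\|^2+\mathbb E\|\nabla\widetilde v(g)\|^2\le2d$.

(b) $\ell(\widetilde P\circ G^{-1})\ge a+\frac34\Delta-2d$.

(c) *If $P$ is Lipschitz, then $\ell(P\circ G^{-1})\ge\mathbb E\langle w,P(g)\rangle$.*

*Proof.* The mapping $\widetilde P$ is smooth and monotone. Let $\mathcal I-P=\sum_{k\ge0}v_k$ be the Hermite expansion in $L^2(\gamma)$, where $v_k$ has degree $k$. By Mehler's formula, $\widetilde v=\sum_k2^{(1-k)/2}v_k$. The left side of (a) therefore equals

$$\sum_{k\ge0}(1+k)2^{1-k}\,\mathbb E\|v_k(g)\|^2\le2d.$$

For (b), let $A=\nabla G(g)$ and let $Q$ be the symmetric part of $\nabla\widetilde P(g)$. Almost surely $A$ is symmetric, $0\prec A\preceq\mathcal I$ and $Q\succeq0$. By (3.1) and the chain rule,

$$\ell(\widetilde P\circ G^{-1})=\mathbb E\big[\operatorname{tr}(QA^{-1})-\langle G(g),\widetilde P(g)\rangle\big]. \tag{3.3}$$

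We have $\|Q^{1/2}A^{-1/2}-A^{1/2}\|^2\ge0$. Also, $2\sqrt q\ge1+q-(1-q)^2$ for $q\ge0$. Hence

$$\operatorname{tr}(QA^{-1})\ge2\operatorname{tr}Q^{1/2}-\operatorname{tr}A\ge N+\operatorname{tr}Q-\operatorname{tr}A-\|\nabla\widetilde v(g)\|^2.$$

Gaussian integration by parts gives $\mathbb E\operatorname{tr}Q=\mathbb E\langle g,\widetilde P(g)\rangle$ and $\mathbb E\operatorname{tr}A=\mathbb E\langle g,G(g)\rangle$. Substituting into (3.3) and using (3.2), we get

$$\begin{aligned}
\ell(\widetilde P\circ G^{-1})&\ge\mathbb E\langle w,g+\widetilde P(g)\rangle-\mathbb E\|\nabla\widetilde v(g)\|^2\\
&=a+\Delta-\mathbb E\langle w,\widetilde v(g)\rangle-\mathbb E\|\nabla\widetilde v(g)\|^2.
\end{aligned}$$

Now (b) follows from $\langle w,\widetilde v\rangle\le\frac14\|w\|^2+\|\widetilde v\|^2$ and (a).

For (c), write (3.3) with $P$ in place of $\widetilde P$. Then use $\operatorname{tr}(QA^{-1})\ge\operatorname{tr}Q$ and $\mathbb E\operatorname{tr}Q=\mathbb E\langle g,P(g)\rangle$. □

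**Construction 1.** Let $Y\subset\mathbb R^N$ be finite and nonempty, let $f\in\mathbb R^Y$, and let $0<\beta<\infty$. For $x\in Y$, define

$$h(u)=\frac1\beta\log\sum_{y\in Y}e^{\beta(\langle u,y\rangle-f_y)},\qquad p_x(u)=e^{\beta(\langle u,x\rangle-f_x-h(u))},\qquad \mu_x=\mathbb Ep_x(g).$$

Then $\sum_xp_x=1$ and $\nabla h=\sum_yp_y\,y$. The probability measure $\nu_x=p_x\gamma/\mu_x=e^{-\psi_x}\gamma$ satisfies the hypotheses of Lemma 2.3, and

$$\nabla\psi_x=\beta(\nabla h-x). \tag{3.4}$$

Write $G_x,w_x,\Delta_x,a_x,\ell_x$ for the associated objects.

For $\beta=\infty$, put $h(u)=\max_y(\langle u,y\rangle-f_y)$ and

$$K_x=\{u:\langle u,y-x\rangle\le f_y-f_x\text{ for all }y\in Y\},\qquad \mu_x=\gamma(K_x).$$

These cells partition $\mathbb R^N$ up to a null set. In this case the conjugate $h^*$ is a polyhedral penalty. Since $u\in K_x$ implies $x\in\partial h(u)$, we have

$$K_x\subset\partial h^*(x). \tag{3.5}$$

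**Lemma 3.2.** *Construction 1 has the following properties.*

(a) *For every $\beta\in(0,\infty]$ and every strictly positive probability vector $\pi$ on $Y$, some $f$ gives $\mu=\pi$.*

(b) *If $\beta<\infty$, then $\sum_x\mu_xa_x=0$. For vector fields $\Phi_x$ as in (3.1),*

$$\sum_x\mu_x\ell_x(\Phi_x)=-\frac\beta2\int\sum_{x,y}p_xp_y\langle x-y,\Phi_x-\Phi_y\rangle\,d\gamma. \tag{3.6}$$

*Proof.* (a) The function $f\mapsto\mathbb Eh(g)+\sum_y\pi_yf_y$ is convex and is unchanged when a constant is added to $f$. It is at least $\sum_y\pi_y(f_y-\min f)$, so it attains its minimum. Its gradient is $\pi-\mu$. This also holds for $\beta=\infty$, because ties have probability zero.

(b) The first assertion follows from $\sum_x\mu_x\nu_x=\gamma$. By (3.4), the left side of (3.6) equals $\beta\int\sum_{x,y}p_xp_y\langle y-x,\Phi_x\rangle\,d\gamma$. Symmetrize in $x$ and $y$. □

The next lemma turns bounds on averages into a bound at every signal.

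**Lemma 3.3.** *Let $R(x,\mathcal T)$ denote either $d(\partial\mathcal T(x))$ or $\mathbb E\|J^{\partial\mathcal T}(x+g)-x\|^2$. Let $X\subset\mathbb R^N$ and $\Lambda:X\to[0,\infty)$. Suppose that, for every finite $Y\subset X$ and every strictly positive probability vector $\pi$ on $Y$, some penalty $\mathcal T$ satisfies*

$$\sum_x\pi_xR(x,\mathcal T)\le\sum_x\pi_x\Lambda(x).$$

*Then a single penalty satisfies $R(x,\mathcal T)\le\Lambda(x)$ for all $x\in X$.*

*Proof.* Assume $X\ne\emptyset$, and fix a nonempty finite set $Y\subset X$. Let $U$ consist of the vectors $\xi\in[0,\infty)^Y$ for which some penalty has $R(x,\mathcal T)\le\xi_x$ on $Y$.

The set $U$ is nonempty and is closed under increasing coordinates. It is also convex. For the first choice of $R$, use

$$\theta\,\partial\mathcal T_1(x)+(1-\theta)\,\partial\mathcal T_2(x)\subset\partial\big(\theta\mathcal T_1+(1-\theta)\mathcal T_2\big)(x).$$

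For the second choice, average the proximal mappings by Lemma 2.2.

If $\Lambda|_Y\notin\overline U$, separation gives a probability vector $\pi$ with $\inf_{\xi\in U}\langle\pi,\xi\rangle>\langle\pi,\Lambda|_Y\rangle$. The elements of $U$ are nonnegative, so this inequality persists when $\pi$ is mixed with a small multiple of the uniform vector. That contradicts the hypothesis. Thus $\Lambda|_Y\in\overline U$.

Choose $x_k\in X$ so that the points $(x_k,\Lambda(x_k))$ are dense in the graph of $\Lambda$. There are penalties $\mathcal T_n$ with

$$R(x_k,\mathcal T_n)\le\Lambda(x_k)+1/n\qquad(k\le n).$$

Put $J_n=J^{\partial\mathcal T_n}$. Since $J_n(x+u)=x$ exactly when $u\in\partial\mathcal T_n(x)$, nonexpansiveness shows that the second choice of $R$ is at most the first. In both cases, therefore,

$$\|J_nx_1-x_1\|\le\sqrt N+\sqrt{\Lambda(x_1)+1}.$$

By the Arzelà–Ascoli theorem and Lemma 2.2, we may pass to a subsequence along which $J_n$ converges locally uniformly to some $J^{\partial\mathcal T}$.

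Limits of vectors $u_n\in\partial\mathcal T_n(x_k)$ belong to $\partial\mathcal T(x_k)$. Fatou's lemma thus gives $R(x_k,\mathcal T)\le\Lambda(x_k)$ for either choice of $R$. Fatou's lemma and the closedness of the graph of $\partial\mathcal T$ also show that $R(\cdot,\mathcal T)$ is lower semicontinuous. The choice of $(x_k)$ completes the proof. □

**Theorem 3.4.** *Let $\mathcal D:\mathbb R^N\to\mathbb R^N$ be pseudocontractive and let $\sigma>0$. There is a penalty $\mathcal T$, depending only on $\mathcal D$ and $\sigma$, such that*

$$\mathbb E\|J^{\partial\mathcal T}(x+\sigma g)-x\|^2\le70\,\mathbb E\|\mathcal D(x+\sigma g)-x\|^2\quad\text{for all }x\in\mathbb R^N.$$

*The constant can be taken to be $18$ if $\mathcal D$ is nonexpansive, and $9$ if $\mathcal D$ is the resolvent of a maximal monotone operator.*

*Proof.* By scaling, assume $\sigma=1$. Put $d_x=\mathbb E\|\mathcal D(x+g)-x\|^2$. By Lemma 3.3, it suffices to prove the inequality on average, for a strictly positive probability vector $\pi$ on a finite set $Y\subset\{x:d_x<\infty\}$. A bar will denote an average with respect to $\pi$.

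Let $\kappa\in\{1,\frac12,0\}$ be as in (2.1). Take $\beta=\sqrt2\,\kappa$ if $\kappa>0$, and $\beta=\sqrt2/4$ if $\kappa=0$. Apply Construction 1, choosing $f$ so that $\mu=\pi$.

**Claim 1.** *We have $\bar\Delta\le4\bar d$ if $\kappa>0$, and $\bar\Delta\le6\bar d$ if $\kappa=0$.*

The mapping $P_x(u)=\mathcal A(x+u)$ is monotone, and $\mathbb E\|g-P_x(g)\|^2=d_x$. With the notation of Lemma 3.1, set

$$\Phi_x=\widetilde P_x\circ G_x^{-1},\qquad s_x=G_x^{-1}-\mathcal I,\qquad b_x=\widetilde v_x\circ G_x^{-1}.$$

Then $\Phi_x=\mathcal I+s_x-b_x$. Write $\Phi_{xy}=\Phi_x-\Phi_y$, and define $s_{xy}$ and $b_{xy}$ in the same way.

Apply (2.1) at the points $x+(G_x^{-1}u+g')/\sqrt2$ and $y+(G_y^{-1}u+g')/\sqrt2$. Their difference does not depend on $g'$. Averaging over $g'$ and using Jensen's inequality, we obtain

$$-\langle x-y,\Phi_{xy}\rangle\le\frac1{\sqrt2}\big(\langle s_{xy},\Phi_{xy}\rangle-\kappa\|\Phi_{xy}\|^2\big).$$

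Lemmas 3.1(b) and 3.2(b) now give

$$\frac34\bar\Delta-2\bar d\le\frac\beta{\sqrt2}\int\frac12\sum_{x,y}p_xp_y\big(\langle s_{xy},\Phi_{xy}\rangle-\kappa\|\Phi_{xy}\|^2\big)\,d\gamma. \tag{3.7}$$

A variance is at most a second moment, so

$$\int\frac12\sum_{x,y}p_xp_y\|s_{xy}\|^2\,d\gamma\le\sum_x\mu_x\int\|s_x\|^2\,d\nu_x=\bar\Delta.$$

By Lemma 3.1(a), the same expression with $b$ in place of $s$ is at most $2\bar d$.

If $\kappa>0$, the bracket in (3.7) is at most $\|s_{xy}\|^2/(4\kappa)$. The right side of (3.7) is then at most $\bar\Delta/4$.

If $\kappa=0$, the bracket is at most $\frac32\|s_{xy}\|^2+\frac12\|b_{xy}\|^2$. The right side is then at most $\frac38\bar\Delta+\frac14\bar d$. The claim follows in both cases.

**Claim 2.** *Let $\mathcal T=h^*$, $e_x(u)=J^{\partial\mathcal T}(x+u)-x$ and $R_x=\mathbb E\|e_x(g)\|^2$. Then*

$$\bar R\le\Big(\frac{1+\beta+\sqrt{1+\beta^2}}{2\beta}\Big)^2\bar\Delta. \tag{3.8}$$

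The mapping $q_x=\mathcal I-e_x$ is monotone and Lipschitz. Moreover, $q_x(u)\in\partial h^*(x+e_x(u))$, so (3.4) gives $\nabla\psi_x(q_x(u))=\beta e_x(u)$.

In what follows, $q_x$, $e_x$ and $G_x$ are evaluated at $g$ inside expectations. By (3.1) and the monotonicity of $\nabla\psi_x$,

$$\ell_x(q_x\circ G_x^{-1})-a_x=\mathbb E\langle\nabla\psi_x(G_x),q_x-G_x\rangle\le\beta\,\mathbb E\langle e_x,w_x-e_x\rangle.$$

By Lemma 3.1(c) and (3.2), the left side is at least $\frac12(\Delta_x-a_x)-\mathbb E\langle w_x,e_x\rangle$. Average over $x$, and use $\bar a=0$ and the Cauchy–Schwarz inequality:

$$\beta\bar R+\tfrac12\bar\Delta\le(1+\beta)\sqrt{\bar R\,\bar\Delta}.$$

Solving this quadratic inequality gives (3.8).

Together, the claims give $\bar R\le8.6\,\bar d$ for $\kappa=1$, $\bar R\le17.2\,\bar d$ for $\kappa=\frac12$, and $\bar R\le6(2+\sqrt2)^2\,\bar d\le70\,\bar d$ for $\kappa=0$. □

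We next compare the values of $\mathcal B$ with subdifferentials.

**Lemma 3.5.** *Let $\mathcal B$ be maximal monotone, and suppose that the cells $K_x$, $x\in Y$, of Construction 1 all have positive measure. Let $r_x\ge0$, and let $C_x$ be nonempty closed convex sets with $r_xC_x\subset\mathcal Bx$. Put $a(K)=N-\mathbb E[\|g\|^2\mid g\in K]$. Then*

$$\sum_xr_x\gamma(K_x)\Big(a(K_x)+\frac34d(K_x)-2d(C_x)\Big)\le0.$$

*Proof.* Keep $f$ fixed and take $\beta<\infty$. Let $P_x$ be the metric projection onto $C_x$. The field $r_x\widetilde P_x\circ G_x^{-1}$ takes its values in $\sqrt2\,\mathcal Bx$. By monotonicity, the right side of (3.6) is nonpositive for these fields. Lemma 3.1(b) gives

$$\sum_xr_x\mu_x\Big(a_x+\frac34\Delta_x-2d(C_x)\Big)\le0.$$

As $\beta\to\infty$, we have $p_x\to\mathbf 1_{K_x}$ almost everywhere. By dominated convergence,

$$\mu_x\to\gamma(K_x),\qquad a_x\to a(K_x),\qquad \int\operatorname{dist}^2(u,K_x)\,d\nu_x(u)\to0.$$

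Finally, $\operatorname{dist}(g,K_x)\le\|w_x\|+\operatorname{dist}(G_x(g),K_x)$, so $d(K_x)\le\liminf\Delta_x$. □

Zeros of $\mathcal B$ need separate treatment in (1.4), since for them one may take $y=0$. Put $Z=\mathcal B^{-1}(0)$ and

$$\mathcal B^\sharp x=\begin{cases}\mathcal Bx,&x\notin Z,\\ \mathcal N_Z(x),&x\in Z.\end{cases}$$

**Theorem 3.6.** *Let $\mathcal B$ be maximal monotone on $\mathbb R^N$.*

(a) *There is a penalty $\mathcal T$ such that $d(\partial\mathcal T(x))\le\frac83d(\mathcal Bx)$ for all $x\in\mathbb R^N$.*

(b) *For every finite $X\subset\operatorname{dom}\mathcal B$ and every $\varepsilon>0$, there is a polyhedral penalty $\mathcal T$ such that*
$$\delta(\partial\mathcal T(x))\le\tfrac83\delta(\mathcal B^\sharp x)+\varepsilon\quad\text{for all }x\in X.$$

*Proof.* (a) Let $Y\subset\operatorname{dom}\mathcal B$ be finite, and let $\pi$ be a strictly positive probability vector on $Y$. By Lemma 3.2(a), we can arrange that $\gamma(K_x)=\pi_x$. Then $\sum_x\pi_xa(K_x)=0$. Apply Lemma 3.5 with $r_x=1$ and $C_x=\mathcal Bx$. Together with (3.5), it yields

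$$\sum_x\pi_xd(\partial h^*(x))\le\frac83\sum_x\pi_xd(\mathcal Bx).$$

Now apply Lemma 3.3.

(b) **Claim.** *For every nonempty $Y\subset X$, some vertex $x$ of $\operatorname{conv}Y$ satisfies $d(\mathcal N_Y(x))\le\frac83\delta(\mathcal B^\sharp x)$.*

Let $V$ be the set of vertices. If $V\subset Z$, then $Y\subset Z$, and the claim follows from $\mathcal N_Z(x)\subset\mathcal N_Y(x)$.

Otherwise, apply Construction 1 to $V$ with $f=0$. The cells $K_x=\mathcal N_Y(x)$ are cones with nonempty interior. Since $\|g\|$ and $g/\|g\|$ are independent, $a(K_x)=0$.

Suppose that the claim fails. For each $x\in V\setminus Z$, choose $\eta_x>0$ with $\frac83d(\eta_x\mathcal Bx)<d(K_x)$, and put $C_x=\eta_x\mathcal Bx$ and $r_x=1/\eta_x$. For $x\in V\cap Z$, put $C_x=\{0\}$ and $r_x=0$. The sum in Lemma 3.5 is then positive, a contradiction.

Remove such vertices one at a time, and number them in reverse order. This gives $X=\{x_1,\dots,x_n\}$ such that each cone $\mathcal N_i=\mathcal N_{\{x_1,\dots,x_i\}}(x_i)$ has nonempty interior and

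$$d(\mathcal N_i)\le\tfrac83\delta(\mathcal B^\sharp x_i).$$

Apply Construction 1 to $X$ with $\beta=\infty$ and $f_{x_j}=L^j$. Then

$$L^{-i-1/2}K_{x_i}=\{u:\langle u,x_j-x_i\rangle\le L^{-1/2}(L^{j-i}-1)\text{ for all }j\}.$$

As $L\to\infty$, the bounds on the right tend to $0$ for $j<i$ and to $+\infty$ for $j>i$. Thus each interior point of $\mathcal N_i$ belongs to this set for all large $L$. Fixing one such point $u_0$ gives the integrable bound $\|g-u_0\|^2$ on the squared distance. By the reverse Fatou lemma,

$$\limsup_{L\to\infty}d(L^{-i-1/2}K_{x_i})\le d(\mathcal N_i).$$

By (3.5), $\mathcal T=h^*$ has the required property when $L$ is large. □

## 4. Convex minimization problem for signal recovery

We say that $\mathcal B$ *recovers* $x$ if $x$ is the only solution of (1.4) with $b=\mathcal Fx$. Let $X_M(\mathcal B)$ be the set of signals recovered with probability at least $1/2$ when $\mathcal F$ is an $M\times N$ Gaussian matrix. We compare (1.4) with the constrained form of (1.3):

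$$\min_z\ \mathcal T(z)\quad\text{subject to}\quad\|\mathcal Fz-b\|\le\varepsilon. \tag{4.1}$$

**Lemma 4.1.** *Let $\mathcal B$ be maximal monotone on $\mathbb R^N$.*

(a) *If $x\in\operatorname{dom}\mathcal B$ and $\ker\mathcal F\cap(\mathcal Bx)^\circ=\{0\}$, then $\mathcal B$ recovers $x$.*

(b) *Let $C$ be convex and $x\in C\setminus\operatorname{ri}C$. If $x$ is the only point of $C$ with image $\mathcal Fx$, then $\mathcal F^Ty\in\mathcal N_C(x)$ for some $y\ne0$.*

(c) *If $x\in X_M(\mathcal B)$, then $\sqrt{\delta(\mathcal B^\sharp x)}\le\sqrt M+20$.*

*Proof.* (a) If $\mathcal Bx$ were disjoint from the range of $\mathcal F^T$, separation would give a nonzero vector in $\ker\mathcal F\cap(\mathcal Bx)^\circ$. Hence $x$ solves (1.4). If $z$ is any solution, with multiplier $y$, monotonicity gives

$$\langle u,z-x\rangle\le\langle\mathcal F^Ty,z-x\rangle=0\quad\text{for all }u\in\mathcal Bx.$$

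Thus $z-x\in\ker\mathcal F\cap(\mathcal Bx)^\circ$, and $z=x$.

(b) The point $\mathcal Fx$ lies outside $\mathcal F(\operatorname{ri}C)=\operatorname{ri}\mathcal F(C)$. Take $y$ to be an outer normal to $\mathcal F(C)$ at this point.

(c) Every $z\in Z$ with $\mathcal Fz=\mathcal Fx$ solves (1.4). If $x\in\operatorname{ri}Z$, uniqueness therefore forces $\dim Z\le M$, and $\delta(\mathcal N_Z(x))=\dim Z$.

In the other cases, recovery implies that $\mathcal F^Ty\in\mathcal B^\sharp x$ for some $y\ne0$. This is immediate for $x\notin Z$, and follows from (b) for $x\in Z\setminus\operatorname{ri}Z$. Since $e^{-2}<1/2$, Lemma 2.5(c) gives $\omega(\mathcal B^\sharp x)<\sqrt M+3$. Apply Lemma 2.5(a). □

**Theorem 4.2.** *Let $\mathcal B$ be maximal monotone on $\mathbb R^N$, let $s,t>0$, and let the positive integers $M,M'$ satisfy*

$$\sqrt{M'-1}\ge\sqrt{8M/3}+33+s+t.$$

(a) *For every finite $X\subset X_M(\mathcal B)$, there is a polyhedral penalty $\mathcal T$ with the following property. Fix $x\in X$, and let $\mathcal F$ be an $M'\times N$ Gaussian matrix. With probability at least $1-e^{-t^2/2}$, whenever $b=\mathcal Fx+c$ and $\|c\|\le\varepsilon$, problem (4.1) has a solution and every solution satisfies*

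$$\|z-x\|\le2\varepsilon/s.$$

*In particular, recovery is exact when $\varepsilon=0$.*

(b) *There is a family of penalties $(\mathcal T_\eta)_{0<\eta\le\infty}$, depending only on $\mathcal B$, such that the same conclusion holds for every $x\in X_M(\mathcal B)$ with some $\mathcal T_\eta$. The parameter $\eta$ may depend on $x$, but not on $\mathcal F$ or $c$.*

*Proof.* We first obtain a penalty satisfying

$$\omega(\partial\mathcal T(x))\le\sqrt{\delta(\partial\mathcal T(x))}\le\sqrt{8M/3}+33. \tag{4.2}$$

For (a), use Theorem 3.6(b), Lemma 4.1(c) and the inequality $20\sqrt{8/3}<33$.

For (b), obtain $\mathcal T_\eta$ by applying Theorem 3.6(a) to $\eta\mathcal B$. Let $\mathcal T_\infty$ be the indicator function of $Z$, or zero if $Z$ is empty. If $x\notin Z$, then (4.2) holds when $\eta$ nearly minimizes $d(\eta\mathcal Bx)$. If $x\in Z$, it holds with $\eta=\infty$.

By (4.2) and Lemma 2.5(b), with probability at least $1-e^{-t^2/2}$ we have $\|\mathcal Fw\|\ge s\|w\|$ on $(\partial\mathcal T(x))^\circ$. The point $x$ is feasible in (4.1). Every feasible $z$ with $\mathcal T(z)\le\mathcal T(x)$ has $z-x\in(\partial\mathcal T(x))^\circ$, so

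$$s\|z-x\|\le\|\mathcal F(z-x)\|\le2\varepsilon.$$

These points form a nonempty compact set. Hence a minimizer exists, and every minimizer satisfies the bound. □

## 5. Examples

We first show that the factor in Theorem 4.2(a) cannot be $1$. Each signal has one strong block, one weak block and one zero block, in a fixed cyclic order.

**Theorem 5.1.** *Let $11/15<\rho<5/6$. There is $c_0>0$ such that, for all sufficiently large $N=3j$, there exist a finite set $X\subset\mathbb R^N$ and a maximal monotone operator $\mathcal B$ with the following properties. Here $\mathcal F$ is a $\lfloor\rho N\rfloor\times N$ Gaussian matrix.*

(a) *The operator $\mathcal B$ recovers each $x\in X$ with probability at least $1-e^{-c_0N}$.*

(b) *For every penalty $\mathcal T$, there is $x\in X$ such that the probability that $x$ is the unique minimizer of $\mathcal T$ on $\{z:\mathcal Fz=\mathcal Fx\}$ is at most $e^{-c_0N}$.*

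*Consequently, $8/3$ in Theorem 4.2(a) cannot be replaced by a number smaller than $25/22$.*

*Proof.* Fix $\tau\in(0,1)$ and put $k=(2-\tau)/(1+\tau)$. In $(\mathbb R^j)^3$, define

$$X_0=\{(\theta,\xi,0):\|\theta\|=1,\ \|\xi\|=\tau\},\qquad \mathcal B_0(\theta,\xi,0)=\{(\theta,0,\zeta):\|\zeta\|\le k\}.$$

Let $\widehat X$ be the union of $X_0$ and its two images under cyclic shifts of the blocks. Extend $\mathcal B_0$ to $\widehat X$ so that it commutes with these shifts.

**Claim 1.** *The operator $\mathcal B_0$ is monotone.*

For two points of $X_0$, the relevant inner product is $\|\theta-\theta'\|^2$. Up to a shift and an interchange, a pair from different components has the form

$$x=(\theta,\xi,0),\quad u=(\theta,0,\zeta),\qquad x'=(0,\theta',\xi'),\quad u'=(\zeta',\theta',0).$$

For this pair,

$$\langle u-u',x-x'\rangle=2-\langle\zeta',\theta\rangle-\langle\theta',\xi\rangle-\langle\zeta,\xi'\rangle\ge2-k-\tau-k\tau=0.$$

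This proves the claim. Let $\mathcal B$ be a maximal monotone extension of $\mathcal B_0$.

**Claim 2.** *For small $\tau$, assertion (a) holds for every $x\in\widehat X$.*

Write $g=(g_1,g_2,g_3)$ and put $\alpha=k/(1+k^2)$. Since $\mathbb E\|g_3\|\ge\sqrt{j-1}$ and $\alpha k\le1$, we have

$$\begin{aligned}
\delta(\mathcal Bx)&\le d(\alpha\sqrt j\,\mathcal B_0x)\le(2+\alpha^2)j+\mathbb E\big(\|g_3\|-\alpha k\sqrt j\big)^2\\
&\le\big(2+\alpha^2+(1-\alpha k)^2\big)j+2=\Big(2+\frac1{1+k^2}\Big)j+2.
\end{aligned}$$

The coefficient of $j$ tends to $11/5$ as $\tau\to0$. Fix $\tau$ so that this coefficient is smaller than $3\rho$. Apply Lemma 2.5(b), with $t$ a small multiple of $\sqrt N$, and then Lemma 4.1(a).

**Claim 3.** *There is a finite $X\subset\widehat X$ such that, as $j\to\infty$,*
$$\min_{x\in X}\omega(\mathcal N_X(x))\ge(1-o(1))\sqrt{5N/6}.$$

Let $x=(\theta,\xi,0)$ and $u\in\mathcal N_{\widehat X}(x)$. Since $x$ maximizes $\langle u,\cdot\rangle$ on $X_0$, we have

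$$u=(\lambda_1\theta,\lambda_2\xi/\tau,u_3),\qquad\lambda=(\lambda_1,\lambda_2)\in[0,\infty)^2.$$

Comparison with the points $(\xi',0,\theta')$ gives $\tau\lambda_1+\|u_3\|\le\lambda_1+\tau\lambda_2$. Hence $\|u_3\|\le\|\lambda\|$.

Let $v\in\mathbb R^2$ contain the components of $g_1$ along $\theta$ and of $g_2$ along $\xi/\tau$. Then

$$\|g_3\|-\|v\|\le\|g_3-u_3\|+\|v-\lambda\|,$$

and so

$$\|g-u\|^2\ge\|g_1\|^2+\|g_2\|^2-\|v\|^2+\tfrac12\big(\|g_3\|-\|v\|\big)_+^2.$$

The right side does not depend on $u$. After division by $j$, it converges in probability to $5/2$. Therefore

$$\omega_0:=\omega(\mathcal N_{\widehat X}(x))\ge(1-o(1))\sqrt{5N/6}.$$

By symmetry, $\omega_0$ is the same at all points of $\widehat X$.

Now fix $j$, and take increasing finite sets $Y_n$ whose union is dense in the compact set $\widehat X$. If $x_n\in Y_n$ converges to $x$ along a subsequence, then limits of vectors in $\mathcal N_{Y_n}(x_n)$ belong to $\mathcal N_{\widehat X}(x)$. Compactness and Fatou's lemma give

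$$\liminf_{n\to\infty}\ \min_{x\in Y_n}\omega(\mathcal N_{Y_n}(x))\ge\omega_0.$$

Take $X=Y_n$, with $n$ so large that $X$ has at least two points and this minimum is at least $\omega_0-1$. This proves the claim.

It remains to prove (b). Given $\mathcal T$, choose $x\in X$ at which $\mathcal T$ is largest. Then $\mathcal T\le\mathcal T(x)$ on $\operatorname{conv}X$. If $x$ is the unique minimizer in (b), no other point of $\operatorname{conv}X$ has image $\mathcal Fx$.

Since $X$ lies on a sphere, $x$ is a vertex of $\operatorname{conv}X$. Lemma 4.1(b) then gives $\mathcal F^Ty\in\mathcal N_X(x)$ for some $y\ne0$. By Claim 3 and Lemma 2.5(c), this event has probability at most $e^{-c_0N}$, because $\rho<5/6$.

The last assertion follows because $X$ and $\mathcal B$ depend only on $j$ and $\tau$, so the same pair serves for a ratio near $11/15$ and for a ratio near $5/6$. □

**Example 5.2.** Theorem 3.4 fails, with any constant, for the class of $L$-Lipschitz denoisers whenever $L>1$.

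Take $N=1$, $\sigma=1$ and $\mathcal D(z)=\max\{-r,\min\{r,Lz\}\}$. At $x=\pm r$, its mean squared error is at most $L^2\,\mathbb E[g^2;\,g>(1-1/L)r]$. This tends to $0$ as $r\to\infty$.

For any proximal mapping $J$, the function $\mathcal I-J$ is nondecreasing. Therefore

$$\big(J(-r+g)+r\big)-\big(J(r-g)-r\big)\ge2g\quad\text{whenever }0\le g\le r.$$

The sum of the mean squared errors of $J$ at $-r$ and $r$ is thus at least $2\,\mathbb E[g^2;\,0\le g\le r]$, which tends to $1$.

## 6. Conclusions

In Gaussian denoising at a fixed noise level, every resolvent is matched at all signals by one proximal mapping, up to a factor of $9$. For exact recovery of finite signal sets from Gaussian measurements, the largest asymptotic factor that a monotone inclusion can save over convex minimization lies between $25/22$ and $8/3$. The extra generality of (1.1) therefore gives a real but bounded advantage in this problem.

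The sharp constants are not determined. The penalties are obtained by existence arguments, and their proximal mappings need not be cheap to evaluate. We also leave open whether a single penalty suffices in Theorem 4.2(b), and whether the sensing comparison extends to signals that the inclusion recovers only approximately.
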